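\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Policy Targeting without Supermodularity:\\ A Sharp Threshold under Random Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner gives coupons to some groups of consumers, and market prices respond. \citet{Park2026} solves this problem exactly when welfare is supermodular. We show that heterogeneity can take the place of supermodularity. Suppose that the net cost of treating each group is observed and is drawn from a distribution with bounded conditional density. Let $\rho$ bound the sum of any one group's welfare interactions with the others, weighted by their density bounds. For every fixed $\rho<1$, we give a polynomial-time algorithm that finds the exact optimum with high probability. Spillovers may have any sign, need not be pairwise, and may link every group to every other. For every $\rho>1$, even approximate optimization is intractable in markets with many goods and Cobb-Douglas and CES consumers, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In smooth markets where own-price effects dominate, $\rho$ is of the order of the squared discount, uniformly in the numbers of groups and goods. Small coupons can therefore be targeted exactly in the presence of cross-price effects and non-market outcomes. The same threshold governs estimation. When smooth parameters are estimated from an independent sample of size $n$, plug-in regret per group is $O(1/n)$ if $\rho<1$, whereas for $\rho>1$ no rule improves on $n^{-1/2}$ uniformly over large populations.
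\end{abstract}

\section{Introduction}\label{s1}

A subsidy paid to one household changes the prices faced by all the others. The value of giving a food coupon or a housing voucher to one group thus depends on which other groups receive it, and the planner cannot decide one group at a time. The dependence can run in either direction. Two coupons may be complements, because the second raises log prices by less than the first. They may also be substitutes, because together they raise the prices of both a good and its closest alternative. When can a planner facing such interactions find the best of the $2^G$ ways of treating $G$ groups?

This paper gives an answer that does not depend on the sign of the interactions. It compares their size with the dispersion of idiosyncratic costs and benefits across groups. The comparison yields a single number $\rho$. The problem can be solved exactly when $\rho<1$, and it can be intractable as soon as $\rho>1$.

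The treatment choice literature began with models without interference (\citet{Manski2004}; \citet{KT2018}; \citet{AW2021}). With spillovers, it has obtained workable rules by restricting the policy class (\citet{Viviano2025}), by accepting an approximate optimum (\citet{KW2023}), or by requiring the policy to leave prices unchanged (\citet{MKW2025}). \citet{Park2026} takes none of these routes. In a market with two goods, he gives conditions under which welfare is supermodular, so that the unrestricted optimum can be computed in polynomial time.

Supermodularity is nevertheless a demanding requirement. Park's general theorem assumes that demand for the unsubsidized good does not respond to the subsidized price. For a consumer who spends her whole budget, this makes demand for the subsidized good unit elastic. The theorem also signs a second derivative of the equilibrium price, which is not a primitive. Park himself notes that adding an outcome such as health to the objective may destroy the structure.

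In our framework, the net cost of treating a group has an idiosyncratic component, such as the expense of reaching it or a benefit that does not pass through the market. The economy is arbitrary, the costs are drawn at random, and the planner sees them before choosing. If the cost of group $k$ has density at most $\phi_k$, and treating group $g$ moves the marginal value of treating $k$ by at most $J_{kg}$, then the direct effect of $g$ overturns the decision about $k$ with probability at most $\phi_kJ_{kg}$. We let $\rho$ be a bound on $\sum_k\phi_kJ_{kg}$ and call it the \emph{reproduction number}.

We make three contributions. First, we locate the computational threshold. For fixed $\rho<1$, a deterministic algorithm finds the exact optimum with probability $1-\delta$ in time polynomial in $G/\delta$ (Theorem~\ref{th1}). It uses only evaluations of welfare and the bounds $J$ and $\rho$, so it applies to any form of interference. For every $\rho>1$, no polynomial-time algorithm can guarantee a small loss per group unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even in markets with Cobb-Douglas and CES consumers, provided the number of goods may grow (Theorem~\ref{th3}).

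Second, we bound $\rho$ in terms of market primitives. When demand, supply and outcomes are smooth and own-price effects dominate cross-price effects, a discount $\tau$ creates total interactions of order $\tau^2$ per group, whatever the numbers of groups and goods (Theorem~\ref{th2}). The direct gain from a coupon is of order $\tau$. For small coupons, cost dispersion equal to a small fraction of that gain is enough for exact optimization.

Third, we show that the threshold is also statistical. \citet{Park2026} bounds the error in estimated optimal welfare by $O(n^{-1/2})$. If marginal effects are Lipschitz in parameters estimated from an independent sample, we show that the welfare lost by the plug-in allocation is $O(1/n)$ per group when $\rho<1$. For every $\rho>1$, a loss of order $n^{-1/2}$ can be unavoidable in a large Cobb-Douglas market (Theorem~\ref{th4}). Fast rates under density conditions are familiar without interference (\citet{KT2018}; \citet{CH2026}), and our result identifies how much interference they can withstand.

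The idea that random payoffs make hard problems easy belongs to smoothed analysis (\citet{ST2004}; \citet{BV2006}). The closest earlier result is that of \citet{GGW2014}. They use a cavity recursion to obtain approximation schemes for pairwise objectives with random rewards on graphs of bounded degree, under conditions that tighten with the degree. \citet{HLPRW2023} approximate partition functions of Ising models with strong random fields on sparse graphs, and \citet{ZHT2015} study local methods for ground states on lattices. In econometrics, \citet{Leung2020} computes the equilibria of network games in polynomial time when the agents without a dominant action form small clusters. These methods rely on sparsity, which markets lack. A price links all buyers, so the groups whose treatment is not settled by dominance can form a single cluster of size proportional to $G$.

Our proof has two new ingredients in place of sparsity. One is an exponential tail bound, valid for all $\rho<1$, on the number of decisions that change in the \emph{global} optimum when one decision is forced. It combines a version of the cavity recursion with tree bounds in the spirit of \citet{AN1984}. The other is a way to find those $O(\log G)$ decisions without trying all $G^{O(\log G)}$ candidates. It uses a randomized variant of the merging procedure of \citet{Boruvka1926}. For the lower bound, we use the familiar fact that strong social interactions create two stable states (\citet{BD2001}), and we encode a cut problem in such states, as \citet{Sly2010} does for a counting problem.

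Section~\ref{s2} sets out the model and the results. Section~\ref{s3} evaluates the threshold numerically, and Section~\ref{s4} concludes. All proofs are in the Appendix.

\section{Model}\label{s2}

There are $m$ goods, indexed by $a,b,c$, and finitely many consumer groups, indexed by $i$. Groups $1,\ldots,G$ are eligible for a coupon, and $W\in\{0,1\}^G$ records which of them receive it. We set $W_i=0$ for all other groups. The coupon lowers the price of good $a$ by the fraction $\tau_a\in[0,1)$. Write $t_a=-\log(1-\tau_a)$ and $\bar t=\max_at_a$.

Let $x\in\mathbb{R}^m$ be the vector of log prices. Group $i$ faces log prices $q_i=x-W_it$ and demands $Q_{ia}(q_i)$ units of good $a$. Equilibrium prices $x(W)$ solve
\[
\sum_iQ_{ia}(x-W_it)=S_a(x_a),\qquad a=1,\ldots,m,
\]
and units are chosen so that $x(0)=0$. The planner attaches the value $Y_i(q_i)$ to the situation of group $i$. This may be weighted indirect utility, a health outcome determined by consumption, or a sum of the two. Gross and net welfare are
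\[
F(W)=\sum_iY_i\bigl(x(W)-W_it\bigr),\qquad V(W)=F(W)-\sum_{g=1}^G\xi_gW_g,
\]
where $\xi_g\in\mathbb{R}$ is the net cost of treating group $g$. The planner observes $\xi$ and maximizes $V$ over $\{0,1\}^G$. The model of \citet{Park2026} has two goods, one of them subsidized, and a cost common to all groups.

\begin{assumption}\label{as1}
The function $F$ is fixed and $\xi$ is random. For each $g$, the distribution of $\xi_g$ given the other costs has a density bounded by $\phi_g$.
\end{assumption}

Costs need not be independent or identically distributed, and their means are unrestricted. We write $\bar\phi=\max_g\phi_g$. With probability one, distinct allocations have distinct welfare, so the optimum $W^*$ is unique.

Let $\Delta_gF(W)=F(1,W_{-g})-F(0,W_{-g})$ be the marginal value of treating $g$.

\begin{assumption}\label{as2}
There are a known symmetric nonnegative matrix $J$ with zero diagonal and a known number $\rho>0$ such that
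\[
|\Delta_k\Delta_gF(W)|\le J_{kg}\quad\text{for all }W\text{ and }k\ne g,
\qquad
\sum_{k=1}^G\phi_kJ_{kg}\le\rho\quad\text{for all }g.
\]
\end{assumption}

\begin{rem}
Supermodularity restricts the sign of $\Delta_k\Delta_gF$ and leaves its size free. Assumption~\ref{as2} with $\rho<1$ does the reverse, so neither condition implies the other. Spillovers are not negligible under our condition. The treatments of others can move a group's marginal value by an amount comparable to the whole spread of its cost, and ignoring them can misassign a constant fraction of the groups.
\end{rem}

\subsection{Exact Optimization}

In this subsection $F$ can be any real function on $\{0,1\}^G$. Let $W^{g,0}$ and $W^{g,1}$ be the best allocations with $W_g=0$ and with $W_g=1$. The \emph{cascade} $D_g$ is the set of groups on which they differ, including $g$ itself. For $0<\rho<1$, put
\[
I=\rho-1-\log\rho>0.
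\]

\begin{lem}\label{le1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold with $\rho<1$. Then $\Pr(|D_g|>L)\le e^{1-IL}$ for every group $g$ and every integer $L\ge1$.
\end{lem}

The exponent $I$ is that of the total size of a Poisson branching process with mean $\rho$. The lemma is not a statement about a chain of one-at-a-time adjustments, however. The global optimum can switch a set of groups jointly although no single member is worth switching alone.

Lemma~\ref{le1} shows that all cascades have size $O(\log G)$ with high probability. The next lemma finds them. A \emph{step} is an evaluation of $F$ or an elementary operation.

\begin{lem}\label{le2}
Suppose that Assumptions \ref{as1} and \ref{as2} hold with $\rho<1$, and fix $g$ and $L\ge1$. Given $W^{g,0}$, one can construct a family $\mathcal P$ of sets of groups in $(2^L|\mathcal P|)^{O(1)}$ steps, such that $\E|\mathcal P|\le512^LG$ and, almost surely, $D_g\in\mathcal P$ whenever $|D_g|\le L$.
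\end{lem}

The family is built from single groups by repeated mergers. A merged set is kept only if the welfare lost by switching its parts is small relative to the interactions that bind those parts together. Few sets pass this test, but every cascade of size at most $L$ can be assembled from sets that do. The planner can now admit the groups one at a time and update the optimum after each admission.

\begin{thm}\label{th1}
Suppose that Assumptions \ref{as1} and \ref{as2} hold with $\rho<1$, and let $0<\delta<1/2$. There is a deterministic algorithm that stops after $(G/\delta)^{O(1+1/I)}$ steps and returns $W^*$ with probability at least $1-\delta$ over the costs. The constant in the exponent is absolute, and evaluations of $V$ to polynomially many bits suffice.
\end{thm}

The same ideas handle a limit on the number of coupons. \citet{Park2026} represents such a limit by a common charge per coupon. Under supermodularity alone, the number of recipients can jump from $G$ to zero as the charge rises, so that no charge comes close to a given limit. When $\rho<1$, all jumps are small with high probability.

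\begin{cor}\label{co1}
In the setting of Theorem~\ref{th1}, suppose also that $\Delta_gV\le B$ always holds for a known $B\ge0$, and let $n_0=\lfloor B\sum_g\phi_g/\rho\rfloor+1$. Fix a cap on the number of coupons. In $(Gn_0/\delta)^{O(1+1/I)}$ steps, and with probability at least $1-\delta$, one can find an allocation that respects the cap and is exactly optimal among all allocations using no more coupons than it does. This allocation either equals $W^*$ or leaves fewer than $\lceil I^{-1}\log(2en_0/\delta)\rceil$ coupons unused.
\end{cor}

\subsection{The Reproduction Number of a Market}

We now derive Assumption~\ref{as2} from demand and supply. Fix $r>0$. Norms $\|\cdot\|$ denote suprema over log prices in $[-r,r]^m$, and infima are taken over the same box. Define the $m\times m$ matrix $\Gamma$ by
\[
\Gamma_{aa}=\inf S_a'+\sum_i\inf(-\partial_aQ_{ia}),\qquad
\Gamma_{ab}=-\sum_i\|\partial_bQ_{ia}\|\quad(a\ne b).
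\]

\begin{assumption}\label{as3}
The functions $Q_{ia}$, $Y_i$ and $S_a$ are twice continuously differentiable on the box. There are constants $C,\gamma>0$ and exposures $\alpha_{ia}\ge0$, with $\sum_a\alpha_{ga}\le1$ for each eligible $g$ and $E_a=\sum_i\alpha_{ia}>0$, such that for all $i$ and $a$:
\begin{enumerate}
\item[(i)] $\|S_a''\|\le CE_a$, and each of
\[
\sum_b\|\partial_bQ_{ia}\|,\qquad\sum_{b,c}\|\partial_a\partial_bQ_{ic}\|,\qquad\|\partial_aY_i\|,\qquad\sum_b\|\partial_a\partial_bY_i\|
\]
is at most $C\alpha_{ia}$;
\item[(ii)] $\sum_b\Gamma_{ab}\ge\gamma E_a$ and $\sum_b\Gamma_{ba}\ge\gamma E_a$.
\end{enumerate}
\end{assumption}

The natural choice of $\alpha_{ia}$ is the initial spending of group $i$ on good $a$. Part (i) then bounds elasticities, curvatures and welfare weights per unit of income. Part (ii) asks own-price effects, including that of supply, to dominate cross-price effects in the aggregate. No second derivative is signed.

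\begin{thm}\label{th2}
Suppose that Assumptions \ref{as1} and \ref{as3} hold. Let $K=1+C/\gamma$ and suppose that $K\bar t<r$. Then every allocation has exactly one equilibrium in $[-(r-\bar t),r-\bar t]^m$. With this equilibrium, Assumption~\ref{as2} holds for an explicit matrix $J$ and
\[
\rho=2CK^3\,\bar\phi\,\bar t^{\,2}.
\]
In particular, Theorem~\ref{th1} applies whenever this number is less than one.
\end{thm}

The bound involves neither $G$ nor $m$. It covers one national market, many village markets, and any overlapping arrangement of the two.

\subsection{Illustrative Examples}

\begin{example}\label{ex1}
Group $i$ has income $M_i$, with $M_i\le1$ if it is eligible. It has CES preferences with arbitrary initial budget shares and elasticity of substitution $\sigma_i\in[\underline\sigma,\bar\sigma]\subset(0,\infty)$. The outcome $Y_i$ is $\lambda_i$ times log real income, where $0\le\lambda_i\le\bar\lambda M_i$. Supplies have constant elasticities in $[\underline\kappa,\bar\kappa]\subset[0,\infty)$. If $\underline\kappa+2\underline\sigma>1$, then Assumption~\ref{as3} holds with $r,C,\gamma$ depending only on these five bounds.
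\end{example}

This class contains the Cobb-Douglas benchmark and allows both gross substitutes and gross complements. Interactions can be negative in it. If $\sigma_i>1$, a rise in two prices hurts group $i$ by more than the sum of the two separate rises.

\begin{example}\label{ex2}
All groups are eligible and have Cobb-Douglas preferences. Each spends one unit on a single subsidized good with discount $\tau$ and supply elasticity $\kappa$. The outcome of group $g$ is $h_g(y_g)$, where $y_g$ is its log consumption of that good, and $|h_g'|\le1$ and $|h_g''|\le\chi$ on $[-t,t]$. Put $\beta=\tau/(1-\tau)$ and $\omega=1/(1+\kappa)$. Then Assumption~\ref{as2} holds with
\[
\rho=\bar\phi\,\omega\beta\,\{\beta+\chi(2t+\omega\beta)\}.
\]
If $\chi\ge1$, $\tau<1/2$ and $G$ is large, welfare need not be supermodular.
\end{example}

Supermodularity already fails when two groups have outcomes proportional to the quantity consumed, as nutrient intake would be, and the others have logarithmic outcomes. This is the kind of objective that \citet{Park2026} sets aside.

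\subsection{Sharpness of the Threshold}

The condition $\rho<1$ cannot be replaced by $\rho<\rho_0$ for any $\rho_0>1$. The hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ below is the standard conjecture that NP-hard problems have no randomized polynomial-time algorithm.

\begin{thm}\label{th3}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\rho>1$ and a rational $\kappa>0$. For every sufficiently small rational $\tau>0$ there is $\varepsilon_0>0$ with the following property. Consider the economies with any number of goods, Cobb-Douglas and CES consumers, weighted log real incomes as outcomes, supply elasticity $\kappa$, discount $\tau$, and independent uniform costs, that satisfy Assumptions \ref{as1} and \ref{as2} with this $\rho$. No randomized polynomial-time algorithm returns, in each such economy and with probability at least $2/3$, an allocation $W$ with
\[
V(W)\ge V(W^*)-\varepsilon_0G.
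\]
\end{thm}

This is a worst-case statement. Particular economies with $\rho>1$, such as the supermodular ones, remain tractable.

\begin{rem}\label{re2}
After a change of welfare units, the economies used in the proof satisfy Assumption~\ref{as3} with constants depending only on $\kappa$, and their costs are uniform on intervals of length $\tau^2/(1-\tau)^2$. Thus the cost dispersion of order $\bar t^{\,2}$ required by Theorem~\ref{th2} is of the smallest possible order.
\end{rem}

\subsection{Estimated Primitives}

Suppose now that $F=F(\,\cdot\,;\theta)$ depends on demand and supply parameters $\theta\in\Theta$ with true value $\theta^*$. The planner has an estimator $\hat\theta$ from a sample of size $n$ and chooses the maximizer $\hat W$ of $V(\,\cdot\,;\hat\theta)$. The regret per group of an allocation $W$ is
\[
\mathcal R(W)=\frac1G\{V(W^*;\theta^*)-V(W;\theta^*)\}.
\]

\begin{assumption}\label{as4}
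Assumption~\ref{as2} holds for every $\theta\in\Theta$ with the same $J$ and $\rho$, and
\[
|\Delta_gF(W;\theta)-\Delta_gF(W;\theta')|\le\bar S\|\theta-\theta'\|\qquad\text{for all }g,W,\theta,\theta'.
\]
The estimator takes values in $\Theta$, is independent of $\xi$, and satisfies $\E\|\hat\theta-\theta^*\|^2\le v/n$.
\end{assumption}

\begin{thm}\label{th4}
(i) If Assumptions \ref{as1} and \ref{as4} hold with $\rho<1$, then for all $G$ and $n$,
\[
\E\,\mathcal R(\hat W)\le\frac{\bar\phi\,\bar S^2v}{(1-\rho)\,n}.
\]
(ii) For every $\rho>1$ there is a Cobb-Douglas model with one subsidized good and an unknown supply elasticity that satisfies Assumptions \ref{as1} and \ref{as4}, with $\bar\phi,\bar S,v$ independent of $G$ and $n$, and has the following property. For some $c>0$, all large $n$, and all $G$ sufficiently large given $n$, every rule based on the sample and the costs has expected regret per group at least $cn^{-1/2}$ at some $\theta^*\in\Theta$.
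\end{thm}

Below the threshold, a small estimation error misassigns a proportionally small share of the groups, and $1/(1-\rho)$ bounds the equilibrium multiplier on those mistakes. The allocation $\hat W$ is also computable by Theorem~\ref{th1}. Above the threshold, a small error can move the choice from treating almost nobody to treating almost everybody.

\section{Numerical Illustration}\label{s3}

We evaluate Example~\ref{ex2} at the values used by \citet{Park2026} for eggs in the Philippines: a 10 percent discount, a supply elasticity of $1.11$, and the alternative elasticities $0.1$ and $7$. Unlike that calibration, the example gives all groups equal spending on the good. Let costs be independent and uniform on intervals of a common length. The direct gain from a coupon is at most $t$, and $\rho<1$ holds once the length, as a fraction of $t$, exceeds $\omega\beta\{\beta+\chi(2t+\omega\beta)\}/t$. Table~\ref{tab1} reports this fraction.

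\begin{table}[htbp]
\caption{Critical Range of Costs, in Percent of the Maximal Direct Gain}
\label{tab1}
\centering
\begin{tabular}{@{}lccc@{}}
\hline
Supply elasticity & 0.1 & 1.11 & 7\\
\hline
Logarithmic outcomes ($\chi=0$) & 10.7 & 5.6 & 1.5\\
General outcomes ($\chi=1$) & 40.5 & 18.7 & 4.4\\
\hline
\end{tabular}
\end{table}

At the central elasticity, it is enough that costs vary by about ten percent of the maximal direct gain on either side of their means, even when welfare is not supermodular. Inelastic supply strengthens the interactions and calls for more dispersion. These figures concern the range of validity of Theorem~\ref{th1}. We have not optimized the exponent in its running time and make no claim about the speed of an implementation.

\section{Conclusion}\label{s4}

When treatment costs have an observed random component with bounded density, exact targeting under price spillovers does not require supermodularity. A reproduction number below one gives a polynomial-time algorithm with high probability and, for smooth parameters estimated from an independent sample, regret of order $1/n$. Both guarantees can fail at every value above one, the first under a standard complexity assumption. In smooth markets with dominant own-price effects, the reproduction number is quadratic in the discount. We leave open the boundary case $\rho=1$, and the case in which the only randomness is in incomes or welfare weights, which enter the interactions themselves.

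\appendix
\section{Proofs of Results}

Write $A_{kl}=\phi_kJ_{kl}$, so that every column of $A$ sums to at most $\rho$. For a set $T$ of arcs, put $A(T)=\prod_{(k\to l)\in T}A_{kl}$. Rooted trees and forests are directed toward their roots. For disjoint sets of groups, put $J(X,X')=\sum_{k\in X,\,l\in X'}J_{kl}$. The allocation $W\oplus X$ is $W$ with the coordinates in $X$ switched.

\subsection{Proof of Lemma \ref{le1}}

Extend $F$ and $V$ multilinearly to $[0,1]^G$. The bounds $|\Delta_k\Delta_lF|\le J_{kl}$ persist, because the extended differences are averages of the original ones.

Let $R\ne\emptyset$ and $U$ be disjoint sets of groups. For $w\in\{0,1\}^R$ and $u\in[0,1]^U$, let $W(w,u)$ maximize $V$ among vectors that equal $w$ on $R$, equal $u$ on $U$, and are binary elsewhere. Ties are broken lexicographically. Let $D(R;U,u)$ be the set of coordinates on which $W(w,u)$ is not constant in $w$. This set contains $R$, is disjoint from $U$, and does not depend on the costs of the groups in $R\cup U$. Write $D(R)$ when $U=\emptyset$, so that $D_g=D(\{g\})$. We have
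\begin{equation}\label{mono}
D(R)\subseteq D(R')\qquad\text{if }R\subseteq R',
\end{equation}
because an optimum given its values on $R$ is also the optimum given its values on $R'$.

\medskip\noindent\emph{Step 1: one group.} We claim that for $k\notin R\cup U$,
\begin{equation}\label{one}
\Pr\{k\in D(R;U,u)\mid\xi_{-k}\}\le\sum_lA_{kl}\int_0^1\ind\{l\in D(R;U\cup\{k\},(u,y))\}\,dy.
\end{equation}
Let $M_w(y)$ be the maximum of $V(W)+\xi_ky$ subject to $W_R=w$, $W_U=u$ and $W_k=y$, with the other coordinates binary. It does not depend on $\xi_k$. It is a maximum of finitely many affine functions of $y$, so its derivative is the slope of a maximizer for all but finitely many $y$. Hence
\[
B_w:=M_w(1)-M_w(0)=\int_0^1\Delta_kF\bigl(W(w,(u,y))\bigr)\,dy.
\]
The $k$th coordinate of $W(w,u)$ is one if $\xi_k<B_w$ and zero if $\xi_k>B_w$. Thus $k\in D(R;U,u)$ requires $\xi_k\in[\min_wB_w,\max_wB_w]$. For any $w$ and $w'$, the vectors $W(w,(u,y))$ and $W(w',(u,y))$ differ only on $D(R;U\cup\{k\},(u,y))$. Therefore
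\[
|B_w-B_{w'}|\le\sum_lJ_{kl}\int_0^1\ind\{l\in D(R;U\cup\{k\},(u,y))\}\,dy,
\]
and Assumption~\ref{as1} gives \eqref{one}.

\medskip\noindent\emph{Step 2: one path.} Fix a set $S'$ and put $\psi(R)=\ind\{S'\subseteq D(R)\}$. By \eqref{mono}, $\psi$ is increasing in $R$. Also, $\psi(R)$ does not depend on the costs in $R$. We claim that for $k\notin R\cup U$,
\begin{equation}\label{path}
\E\bigl[\ind\{k\in D(R;U,u)\}\,\psi(R\cup U)\bigr]\le\sum_\pi A(\pi)\,\E\,\psi(R\cup U\cup\pi).
\end{equation}
Here $\pi$ ranges over the self-avoiding paths that start at $k$, avoid $U$, and end at their first visit to $R$. In a union, $\pi$ stands for its vertex set.

We use induction on the number of groups outside $R\cup U$. Bound $\psi(R\cup U)$ by $\psi(R\cup U\cup\{k\})$, which does not depend on $\xi_k$. By \eqref{one}, the left side of \eqref{path} is at most
\[
\sum_lA_{kl}\int_0^1\E\bigl[\ind\{l\in D(R;U\cup\{k\},(u,y))\}\,\psi(R\cup U\cup\{k\})\bigr]\,dy.
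\]
The terms with $l\in R$ give the paths with one arc, and those with $l\in U\cup\{k\}$ vanish. The induction hypothesis bounds any remaining terms by the sum over the longer paths. This proves \eqref{path}.

\medskip\noindent\emph{Step 3: many groups.} Let $\mathcal T(S,R)$ be the set of forests with root set $R$ that contain $S$ and whose leaves outside $R$ all lie in $S$. We claim that
\begin{equation}\label{forest}
\Pr\{S\subseteq D(R)\}\le\sum_{T\in\mathcal T(S,R)}A(T).
\end{equation}
If $S\subseteq R$, both sides equal one. Otherwise choose $k\in S\setminus R$ and apply \eqref{path} with $U=\emptyset$ and $S'=S\setminus\{k\}$. This gives
\[
\Pr\{S\subseteq D(R)\}\le\sum_\pi A(\pi)\Pr\{S'\subseteq D(R\cup\pi)\}.
\]
The union of $\pi$ with a forest in $\mathcal T(S',R\cup\pi)$ belongs to $\mathcal T(S,R)$. It determines both pieces, since $\pi$ is its path from $k$ to $R$. So \eqref{forest} follows by induction on $|S|$.

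\medskip\noindent\emph{Step 4: the tail.} Let $z=e^I=e^{\rho-1}/\rho>1$. By \eqref{forest},
\[
\E z^{|D_g|-1}=\sum_{S\not\ni g}(z-1)^{|S|}\Pr(S\subseteq D_g)\le\sum_{S\not\ni g}\ \sum_{T\in\mathcal T(S,\{g\})}(z-1)^{|S|}A(T).
\]
Call a rooted tree \emph{marked} if a set $S$ of its non-root vertices, containing all its non-root leaves, has been selected. Give it weight $(z-1)^{|S|}A(T)$. Let $f_d$ be the maximum over roots of the total weight of marked trees of height at most $d$ in which $g$ is not a non-root vertex. Then $f_0=1$. A branch at a child $k$ of the root consists of a marked $k$ with any marked tree below it, or an unmarked $k$ with a nontrivial one. These have total weight at most $(z-1)f_d+(f_d-1)=zf_d-1$. Dropping the requirement that branches be disjoint,
\[
f_{d+1}\le\max_l\prod_{k\ne g}\{1+A_{kl}(zf_d-1)\}\le\exp\{\rho(zf_d-1)\}.
\]
Since $ze^{1-\rho}=1/\rho$, induction gives $f_d\le e^{1-\rho}$ for all $d$. Hence $\E z^{|D_g|-1}\le e$, and Markov's inequality proves the lemma.

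For later use, note that the proof never uses the distribution of $\xi_g$, and that Step 4 needs only the bounds $\sum_{k\ne g}A_{kl}\le\rho$. Steps 1--3 use no bound on column sums.\qed

\subsection{Proof of Lemma \ref{le2}}

Write $W^0=W^{g,0}$. For nonempty $X\not\ni g$, let $\ell(X)=|V(W^0)-V(W^0\oplus X)|$. Order the nonempty sets of groups as follows: sets without $g$ precede sets with $g$, and each class is ordered by size and then lexicographically. Denote this order by $\prec$.

\medskip\noindent\emph{Step 1: the family.} Let $S$ have $s$ elements. A \emph{history} $H$ on $S$ starts from the partition into singletons and makes $s-1$ moves. In move $j$, the first block $X_j$ of the current partition is the \emph{mover}. It selects a pair $(k,l)\in X_j\times(S\setminus X_j)$ with $J_{kl}>0$ and joins the block containing $l$. We write $J_j$ for this $J_{kl}$. A mover never contains $g$, and the selected pairs form a spanning tree of $S$. Define
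\[
Z(S)=\sum_{H\text{ on }S}\ \prod_{j=1}^{s-1}\frac{J_j}{\max\{\ell(X_j),\,J(X_j,S\setminus X_j)\}},
\]
with $Z(S)=1$ if $s=1$. Start with all singletons in $\mathcal P$. Whenever two disjoint members have a union $S$ with $|S|\le L$ and $Z(S)\ge2^{-L}$, add $S$. Stop when nothing more can be added.

\medskip\noindent\emph{Step 2: running time.} Each pair of members is examined once, so it suffices to compute $Z(S)$ in $2^{O(s)}$ steps. A sequence of mergers ending in one block is a history if and only if its movers increase in $\prec$ and each mover precedes the block it joins. Necessity is clear. For sufficiency, any other block present at move $j$ is either a later mover or is joined by the mover of some move $j'\ge j$. In both cases it comes after $X_j$.

It follows that a history on $B$ with last mover $X\prec B\setminus X$ consists of a pair in $X\times(B\setminus X)$ together with histories on $X$ and on $B\setminus X$ whose movers precede $X$. The two histories interleave in exactly one way. For $B,Y\subseteq S$, let $\Sigma(B,Y)$ be the sum, over histories on $B$ whose movers precede $Y$, of the product of the factors appearing in $Z(S)$. Then $\Sigma(B,Y)=1$ if $|B|=1$, and otherwise
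\[
\Sigma(B,Y)=\sum_X\frac{J(X,B\setminus X)}{\max\{\ell(X),J(X,S\setminus X)\}}\,\Sigma(X,X)\,\Sigma(B\setminus X,X).
\]
The sum is over nonempty $X\subsetneq B$ with $X\prec Y$, $X\prec B\setminus X$ and $J(X,B\setminus X)>0$. This recursion computes $Z(S)=\Sigma(S,S)$ in $2^{O(s)}$ steps.

\medskip\noindent\emph{Step 3: the cascade is found.} Let $D=D_g$, suppose that $|D|\le L$, and suppose that distinct allocations have distinct welfare. Put $f(X)=V(W^0\oplus X)-V(W^0)$. For nonempty $X\subseteq D\setminus\{g\}$, optimality of $W^{g,0}$ gives $f(X)=-\ell(X)<0$, and optimality of $W^{g,1}$ gives $f(D)\ge f(D\setminus X)$. Moreover, $f(D)-f(D\setminus X)-f(X)$ telescopes into a signed sum of second differences of $F$, one for each pair in $X\times(D\setminus X)$. Hence
\begin{equation}\label{res}
0<\ell(X)\le J(X,D\setminus X).
\end{equation}

Generate a random history on $D$ by letting each mover $X$ select $(k,l)$ with probability $J_{kl}/J(X,D\setminus X)$. This is well defined by \eqref{res}. If a set $S\subseteq D$ appears as a block, then the first $|S|-1$ moves whose movers lie in $S$ form a history on $S$. By successive conditioning,
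\[
\Pr(S\text{ appears as a block})\le\sum_{H\text{ on }S}\prod_j\frac{J_j}{J(X_j,D\setminus X_j)}\le Z(S),
\]
where the last inequality uses \eqref{res} and $S\subseteq D$. There are fewer than $2^L$ nonempty subsets of $D$. So the probability that some block has $Z<2^{-L}$ is less than one, and there is a history on $D$ all of whose blocks have $Z\ge2^{-L}$. By induction along that history, all its blocks belong to $\mathcal P$. In particular $D\in\mathcal P$.

\medskip\noindent\emph{Step 4: a second moment.} Fix $S$ with $s\ge2$. For a history $H$ on $S$, put $c_j=J(X_j,S\setminus X_j)$ and $p(H)=\prod_jJ_j/c_j$. These quantities are not random, and $\sum_Hp(H)\le1$. By the Cauchy--Schwarz inequality,
\[
Z(S)^2=\Bigl(\sum_Hp(H)\prod_j\min\{1,c_j/\ell(X_j)\}\Bigr)^2\le\sum_Hp(H)\prod_j\min\{1,c_j^2/\ell(X_j)^2\}.
\]

Give each block a leader. A singleton leads itself, and a merged block keeps the leader of the block that was joined. Let $r_j$ be the leader of $X_j$ and $r_H$ the final leader. A member of a mover is never a leader afterwards. Hence $r_j\notin X_1\cup\cdots\cup X_{j-1}$, and $\{r_1,\ldots,r_{s-1}\}=S\setminus\{r_H\}$.

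For $w\in\{0,1\}^{S\setminus\{g\}}$, let $W^w$ be the best allocation with $W_g=0$ and $W_{S\setminus\{g\}}=w$. It does not depend on the costs in $S$, and $W^0$ is one of these at most $2^s$ allocations. Define $\ell^w$ like $\ell$, with $W^w$ in place of $W^0$. Then $\ell^w(X_j)$ is the absolute value of $\sum_{k\in X_j}\pm\xi_k$ plus a function of the costs outside $S$. Integrate over $\xi_{r_{s-1}},\ldots,\xi_{r_1}$ in this order, each time conditioning on all other costs. At each stage only the last remaining factor involves the variable being integrated. Since $\int_{\mathbb R}\min\{1,c^2/y^2\}\,dy=4c$,
\[
\E\prod_j\min\{1,c_j^2/\ell^w(X_j)^2\}\le\prod_j4\phi_{r_j}c_j.
\]
Summing over $w$ and $H$ gives
\begin{equation}\label{second}
\E Z(S)^2\le2^s4^{s-1}\sum_H\prod_j\phi_{r_j}J_j=2^s4^{s-1}\sum_HA(T_H),
\end{equation}
where $T_H$ is the tree of selected pairs, rooted at $r_H$. The equality uses the symmetry of $J$.

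\medskip\noindent\emph{Step 5: counting.} A given spanning tree $T$ of $S$ arises from at most $4^s$ histories. To see this, let phase $d=0,1,\ldots$ consist of the moves whose mover has size in $[2^d,2^{d+1})$. The phases occur in order. A block created in phase $d$ contains $g$ or has size at least $2^{d+1}$, so all movers of that phase are present at its start. At that time every block without $g$ has size at least $2^d$. Contracting the blocks therefore turns $T$ into a tree with at most $s/2^d$ edges. The moves of the phase are determined by a choice of one incident edge at each vertex of the contracted tree. The number of choices is the product of the degrees, which is at most $\prod2^{\deg-1}\le2^{s/2^d}$. Multiplying over $d$ gives $4^s$.

Next, there are at most $4^{s-1}$ unlabeled rooted ordered trees with $s$ vertices. For each of them, summing $A(T)$ over the labels, leaves first, gives at most $G\rho^{s-1}\le G$. With \eqref{second}, we obtain
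\[
\sum_{|S|=s}\E Z(S)^2\le2^s4^{s-1}\cdot4^s\cdot4^{s-1}G=\frac{128^sG}{16}.
\]
By Markov's inequality, the expected number of sets with $|S|\le L$ and $Z(S)\ge2^{-L-1}$ is at most
\[
G+4^{L+1}\sum_{s=2}^L\frac{128^sG}{16}\le512^LG.
\]
This bounds $\E|\mathcal P|$. It also shows that the lemma remains true for any test that accepts when $Z\ge2^{-L}$ and rejects when $Z<2^{-L-1}$.\qed

\subsection{Proof of Theorem \ref{th1}}

Let problem $g$ be the maximization of $V$ with groups $g+1,\ldots,G$ untreated. Let $W^{(g)}$ be its solution, with $W^{(0)}=0$. Each problem satisfies Assumptions \ref{as1} and \ref{as2}. In problem $g$, the best allocation with $W_g=0$ is $W^{(g-1)}$. Hence $W^{(g)}$ is either $W^{(g-1)}$ or $W^{(g-1)}\oplus D_g$, where $D_g$ is the cascade in that problem.

Set $L=\lceil I^{-1}\log(2eG/\delta)\rceil$. For $g=1,\ldots,G$, the algorithm builds the family of Lemma~\ref{le2} for problem $g$ from its current allocation $W$. It then moves to the best of $W$ and the allocations $W\oplus S$ with $S$ in the family.

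Let $\mathcal P_g$ be the family built from the true solution $W^{(g-1)}$. By Lemma~\ref{le1}, all $G$ cascades have size at most $L$ with probability at least $1-\delta/2$. By Lemma~\ref{le2} and Markov's inequality, $\sum_g|\mathcal P_g|\le2\cdot512^LG^2/\delta$ with probability at least $1-\delta/2$. When both events occur, induction shows that the algorithm holds $W^{(g)}$ after stage $g$. It then finishes within $(2^LG/\delta)^{O(1)}=(G/\delta)^{O(1+1/I)}$ steps. We stop it if it exceeds this bound.

Finally, consider precision, with $J$ given in rational numbers. Every denominator in $Z(S)$ is at least the smallest positive entry $J_{\min}$ of $J$. Knowing each $\ell(X)$ to within $J_{\min}/(8L)$ determines $Z(S)$ to within 15 percent. Comparing the estimate with $\frac342^{-L}$ is then a test of the kind allowed at the end of the proof of Lemma~\ref{le2}. Also, by Assumption~\ref{as1}, the probability that some two allocations have welfare within $\eta$ of each other is at most $4^G\bar\phi\eta$. Taking $\eta=\delta4^{-G}/\bar\phi$ shows that polynomially many bits resolve all welfare comparisons, outside a further event of probability $\delta$. Replacing $\delta$ by $\delta/2$ completes the proof.\qed

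\subsection{Proof of Corollary \ref{co1}}

Put $\eta=\rho/\sum_g\phi_g$. For $j=0,\ldots,n_0$, let $W^{[j]}$ maximize $V(W)-j\eta\sum_gW_g$. Each $W^{[j]}$ maximizes $V$ among allocations using no more coupons than it does. Also $W^{[0]}=W^*$, and $W^{[n_0]}=0$ because $n_0\eta>B$. Theorem~\ref{th1} computes all of them within the stated time, with total failure probability at most $\delta/2$.

To compare $W^{[j-1]}$ with $W^{[j]}$, add an artificial group $0$ and consider $F(W)-(j-1+W_0)\eta\sum_gW_g$. Here $J_{k0}=\eta$, so $\sum_k\phi_kJ_{k0}=\rho$. By the last paragraph of its proof, Lemma~\ref{le1} applies to the cascade of group $0$. Thus the two allocations differ in $L'$ or more groups with probability at most $e^{1-IL'}$. Take $L'=\lceil I^{-1}\log(2en_0/\delta)\rceil$ and a union bound over $j$. The first $W^{[j]}$ that respects the cap has the required properties.\qed

\subsection{Proof of Theorem \ref{th2}}

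In this proof we let $W\in[0,1]^G$ enter the market-clearing equations directly. Define excess supply $\Psi_a(x,W)=S_a(x_a)-\sum_iQ_{ia}(x-W_it)$ for $\|x\|_\infty\le r-\bar t$. Its Jacobian $H$ in $x$ satisfies $H_{aa}\ge\Gamma_{aa}$ and $|H_{ab}|\le-\Gamma_{ab}$ for $a\ne b$. Hence
\[
\Psi_a(x,W)-\Psi_a(x',W)\ge\gamma E_a\|x-x'\|_\infty\qquad\text{whenever }x_a-x_a'=\|x-x'\|_\infty.
\]
This gives uniqueness. We also have $|\Psi_a(0,W)|\le C\bar tE_a<\gamma(r-\bar t)E_a$. So $\Psi_a$ is positive on the face $x_a=r-\bar t$ and negative on the opposite face. The Poincar\'e--Miranda theorem gives an interior zero $x(W)$. Since $H$ is strictly diagonally dominant, $x(W)$ is twice continuously differentiable.

The Neumann series shows that $|H^{-1}|\le\Gamma^{-1}$ entrywise. Let $E=(E_a)_a$ and $\alpha_i=(\alpha_{ia})_a$. Assumption~\ref{as3}(ii) gives $\Gamma^{-1}E\le\one/\gamma$ and $(\Gamma^{\top})^{-1}E\le\one/\gamma$. Differentiating $\Psi(x(W),W)=0$ with respect to $W_g$ yields $|\partial x/\partial W_g|\le X_g:=C\bar t\,\Gamma^{-1}\alpha_g$, and
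\[
\sum_gX_g\le(K-1)\bar t\,\one,\qquad E^{\top}X_g\le(K-1)\bar t.
\]
Consequently $|\partial q_i/\partial W_g|\le X^i_g:=X_g+\bar t\,\ind\{i=g\}\one$, and
\[
\sum_gX^i_g\le K\bar t\,\one,\qquad\sum_i\alpha_i^{\top}X^i_g\le K\bar t.
\]

Fix a point $W$ and let $\mu$ solve $H^{\top}\mu=-\sum_i\nabla Y_i$ there. Then $|\mu|\le C(\Gamma^{\top})^{-1}E\le(K-1)\one$. With $\mu$ held fixed, $F$ equals $\sum_iY_i+\mu^{\top}\Psi$ along the equilibrium, and the $x$-gradient of this expression vanishes at the chosen point. The second derivatives of $x(W)$ therefore drop out, and
\[
\frac{\partial^2F}{\partial W_k\partial W_g}=\sum_i\Bigl(\frac{\partial q_i}{\partial W_k}\Bigr)^{\!\top}\Bigl(\nabla^2Y_i-\sum_c\mu_c\nabla^2Q_{ic}\Bigr)\frac{\partial q_i}{\partial W_g}+\sum_a\mu_aS_a''\frac{\partial x_a}{\partial W_k}\frac{\partial x_a}{\partial W_g}.
\]
Let $P^i_{ab}=\|\partial_a\partial_bY_i\|+(K-1)\sum_c\|\partial_a\partial_bQ_{ic}\|$. This matrix is symmetric, and $P^i\one\le KC\alpha_i$. For $k\ne g$, the derivative above is bounded in absolute value, at every $W$, by
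\[
J_{kg}=\sum_i(X^i_k)^{\top}P^iX^i_g+(K-1)C\sum_aE_aX_{ka}X_{ga}.
\]
Integrating over $(W_k,W_g)\in[0,1]^2$ gives $|\Delta_k\Delta_gF|\le J_{kg}$. Finally,
\[
\sum_kJ_{kg}\le K\bar t\cdot KC\sum_i\alpha_i^{\top}X^i_g+(K-1)^2C\bar t\,E^{\top}X_g\le2CK^3\bar t^{\,2}.
\]
Multiplying by $\bar\phi$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{th3} and Remark \ref{re2}}

We use the following known result (\citet{BK1999}; \citet{AK2000}). There is $c_0>0$ such that it is NP-hard to find, in a 3-regular graph with $m$ vertices, a cut whose size is within $c_0m$ of the maximum.

We also use an elementary fact. Let $\zeta_1,\ldots,\zeta_N$ be independent and uniform on $[-\frac12,\frac12]$, and put
\begin{equation}\label{eta}
\eta=\max_{u\in\{0,1/N,\ldots,1\}}\Bigl|\max_{W:\sum_gW_g=Nu}\Bigl(-\frac1N\sum_g\zeta_gW_g\Bigr)-\frac{u(1-u)}2\Bigr|.
\end{equation}
The inner maximum is the integral over $[0,u]$ of the negative of the empirical quantile function. That quantile function converges uniformly to $y-\frac12$ almost surely, so $\E\eta\to0$ as $N\to\infty$.

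\medskip\noindent\emph{The economy.} Put $\omega=1/(1+\kappa)$, $\beta=\tau/(1-\tau)$ and $t=-\log(1-\tau)$. Fix a rational $\varepsilon$ with $0<\varepsilon\le\min\{\rho-1,\omega\}/24$. Constants in $O(\beta)$ depend only on $\kappa$ and $\rho$.

Given a 3-regular graph, create one good for each vertex $a$. Attach to it $N$ eligible groups with income one, who buy only that good and have outcome $-\lambda q_a$. (Giving them Cobb-Douglas preferences over that good and a common unsubsidized good only adds a constant to welfare.) For each edge $ab$, create an ineligible group with income $\iota$, symmetric CES preferences of elasticity two over $a$ and $b$, and outcome
\[
\lambda'\log\frac{e^{-q_a}+e^{-q_b}}2=\lambda'\Bigl(-\frac{q_a+q_b}2+\log\cosh\frac{q_a-q_b}2\Bigr).
\]
The weights are $\lambda'=8N\varepsilon/(\omega\beta)^2$ and $\lambda=(1-12\varepsilon/\omega)/(\omega\beta^2)>0$, so that $N\lambda+\frac32\lambda'=N/(\omega\beta^2)$. Supply is $S_a=(N+\frac32\iota)e^{\kappa x_a}$. There are $G=Nm$ eligible groups.

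Let $u_a$ be the treated fraction of the groups attached to $a$. Goods are gross substitutes, so the equilibrium is unique. Sellers of $a$ receive $N(1+\beta u_a)$ from eligible groups and the coupon program, and at most $3\iota$ from the others. Hence $x_a=\omega\log(1+\beta u_a)+O(\iota)$. Take $\iota=\iota_0/G^2$ with $\iota_0$ a small rational constant depending on $\beta$. Then $F$ is within $\beta/G$ of
\[
F_0=N\sum_a\Bigl\{\lambda tu_a-\frac{\log(1+\beta u_a)}{\beta^2}\Bigr\}+\frac{8N\varepsilon}{\omega^2\beta^2}\sum_{ab}\log\cosh\Bigl(\frac\omega2\log\frac{1+\beta u_a}{1+\beta u_b}\Bigr),
\]
where $\sum_{ab}$ runs over the edges. Put $\bar\xi=\lambda t-1/\beta+1/2$. Taylor expansion gives
\begin{equation}\label{expand}
\frac{F_0}N=\sum_a\Bigl\{\bar\xi u_a-\frac{u_a(1-u_a)}2+O(\beta)\Bigr\}+\sum_{ab}\bigl\{\varepsilon(u_a-u_b)^2+O(\beta)\bigr\}.
\end{equation}
Each remainder depends only on the variables of its own term and is $O(\beta)$ together with its first two derivatives. Let $\xi_g=\bar\xi+\zeta_g$, with independent $\zeta_g$ uniform on $[-\frac12,\frac12]$, so that $\phi_g=1$.

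\medskip\noindent\emph{The reproduction number.} By \eqref{expand}, $|\Delta_k\Delta_gF_0|$ is at most $(1+6\varepsilon+O(\beta))/N$ for groups at the same vertex. It is at most $(2\varepsilon+O(\beta))/N$ for groups at adjacent vertices, and zero otherwise. Passing from $F_0$ to $F$ adds at most $4\beta/G$ to each bound. The column sums are therefore at most $1+12\varepsilon+O(\beta)$, which is at most $\rho$ for small $\tau$.

\medskip\noindent\emph{The reduction.} Let $\eta_a$ be the variable \eqref{eta} for the groups at vertex $a$, and let $\mathrm{MC}$ be the maximum cut size. By \eqref{expand}, every allocation satisfies
\[
V(W)/N\le\varepsilon\sum_{ab}(u_a-u_b)^2+\sum_a\eta_a+O(\beta m).
\]
Treating exactly the groups on one side of a maximum cut shows that
\[
V(W^*)/N\ge\varepsilon\,\mathrm{MC}-\sum_a\eta_a-O(\beta m).
\]
So if $V(W)\ge V(W^*)-\varepsilon_0G$, then
\[
\sum_{ab}(u_a-u_b)^2\ge\mathrm{MC}-\frac1\varepsilon\Bigl\{\varepsilon_0m+2\sum_a\eta_a+O(\beta m)\Bigr\}.
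\]
The left side is convex in each $u_a$. We can therefore round the $u_a$ to zero or one, one at a time, without lowering it, and the result is a cut of at least that size.

Take $\varepsilon_0=\varepsilon c_0/3$, and take $\tau$ so small that the $O(\beta m)$ term is at most $\varepsilon_0m$. Choose the constant $N$ so that $\E\eta_a\le\varepsilon_0/20$. By Markov's inequality, $2\sum_a\eta_a\le\varepsilon_0m$ with probability at least $9/10$. The economy has polynomial size, and the reduction can draw the costs to as many bits as an algorithm reads. An algorithm as in the theorem would thus yield a cut within $c_0m$ of the maximum with probability greater than $1/2$. Repeating it and keeping the best cut would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

\medskip\noindent\emph{Remark \ref{re2}.} Multiply welfare by $\beta^2$. Costs are now uniform on intervals of length $\beta^2$, and the weights $\beta^2\lambda$ and $\beta^2\lambda'/N$ are at most $1/\omega$. Give each eligible group exposure one to its good, and each edge group exposure $N$ to each of its two goods. Then $E_a=4N$, and Assumption~\ref{as3}(i) holds with $r=1$ and $C$ depending only on $\kappa$. Since $\Gamma_{aa}\ge N/e$ and the off-diagonal row and column sums are $O(\iota)$, part (ii) holds with $\gamma=1/(8e)$.\qed

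\subsection{Proof of Theorem \ref{th4}}

(i) Condition on $\hat\theta$, which leaves the distribution of $\xi$ unchanged, and put $\epsilon=\bar S\|\hat\theta-\theta^*\|$. Add an artificial group $0$ and consider
\[
(1-W_0)F(W;\theta^*)+W_0F(W;\hat\theta).
\]
Its second differences are bounded by $J_{kl}$ for $k,l\ge1$ and by $J_{k0}=\epsilon$. The set $D=D(\{0\})\setminus\{0\}$ consists of the groups on which $W^*$ and $\hat W$ differ. By \eqref{path} with $U=S'=\emptyset$, $\Pr(k\in D)$ is at most the total weight of the paths from $k$ to $0$. Summed over $k$, the paths with $j+1$ arcs have weight at most $\rho^jG\bar\phi\epsilon$. Hence $\E[\,|D|\mid\hat\theta\,]\le G\bar\phi\epsilon/(1-\rho)$.

Let $d(W)=F(W;\theta^*)-F(W;\hat\theta)$. Since $\hat W$ is optimal at $\hat\theta$,
\[
G\,\mathcal R(\hat W)\le d(W^*)-d(\hat W)\le\epsilon|D|.
\]
Taking expectations gives $\E\,\mathcal R(\hat W)\le\bar\phi\,\E\epsilon^2/(1-\rho)$, which proves (i).

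(ii) Take $G$ identical Cobb-Douglas groups, each spending one unit on the subsidized good. Up to a constant, each has outcome $-\lambda$ times the log price that it pays for that good. The unknown parameter is $\theta=1/(1+\kappa)\in\Theta=[\frac12-h,\frac12+h]$. If $u$ is the treated fraction and $\beta=\tau/(1-\tau)$, then
\[
F/G=\lambda tu-\lambda\theta\log(1+\beta u).
\]
Choose $h,\tau>0$ so small that $(1+\beta)^2(1+2h)/(1-2h)\le\rho$, and set $\lambda=(1+\beta)^2/\{(\frac12-h)\beta^2\}$. The second derivative of $F/G$ in $u$ then lies in $[1,\rho]$, so we may take $J_{kg}=\rho/G$ and $\bar S=\lambda\beta$.

Put $b=\lambda\log(1+\beta)$ and $\xi_g=\lambda t-b/2+\zeta_g$, with independent $\zeta_g$ uniform on $[-\frac12,\frac12]$. The sample consists of $n$ independent $N(\theta,1)$ observations, independent of the costs. The sample mean projected onto $\Theta$ satisfies Assumption~\ref{as4} with $v=1$.

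The function $f(u)=F/G-(\lambda t-b/2)u$ has $f(0)=0$, $f(1)=b(\frac12-\theta)$ and $f''\ge1$. Thus $f(u)\le f(1)u-u(1-u)/2$. With $\eta$ as in \eqref{eta} for $N=G$,
\[
V(W)/G\le f(1)u+\eta,\qquad V(W^*)/G\ge\max\{0,f(1)\}-\eta.
\]
Let $\theta_\pm=\frac12\pm n^{-1/2}$, which lie in $\Theta$ for large $n$. Regret per group is at least $bn^{-1/2}u-2\eta$ at $\theta_+$ and at least $bn^{-1/2}(1-u)-2\eta$ at $\theta_-$. The total variation distance between the two distributions of the data is $\Pr(|N(0,1)|\le1)<0.7$. So every rule has $\E_+u+\E_-(1-u)\ge0.3$. Its larger expected regret is at least $0.15\,bn^{-1/2}-2\E\eta$, which exceeds $0.1\,bn^{-1/2}$ for large $G$.\qed

\subsection{Proof of Example \ref{ex1}}

Suppress the index $i$, write $s_a$ for the initial budget shares, and take $\alpha_a=Ms_a$. At log prices $q$, the shares are $s_a(q)=s_ae^{(1-\sigma)q_a}/\sum_bs_be^{(1-\sigma)q_b}$, and $Q_a=Ms_a(q)e^{-q_a}$. With $\delta_{ab}$ the Kronecker symbol,
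\begin{gather*}
\partial_aY=-\lambda s_a(q),\qquad\partial_bs_a(q)=(1-\sigma)s_a(q)\{\delta_{ab}-s_b(q)\},\\
\partial_bQ_a=-Q_a\{\sigma\delta_{ab}+(1-\sigma)s_b(q)\}.
\end{gather*}
For $r\le1$ we have $s_a(q)=s_a(1+O(r))$ on the box, with constants depending only on the five bounds. Differentiating once more,
\[
\|\partial_a\partial_bQ_c\|=O\bigl(Ms_c\{(\delta_{ac}+s_a)(\delta_{bc}+s_b)+\delta_{ab}s_a\}\bigr).
\]
The sum of this expression over $b$ and $c$ is $O(Ms_a)$. The other bounds in Assumption~\ref{as3}(i) follow directly from the displayed formulas and from $S_a=E_ae^{\kappa_ax_a}$.

The group's contribution to the $a$th row sum of $\Gamma$, and likewise to the $a$th column sum, is
\[
Ms_a\{\sigma+(1-\sigma)s_a-|1-\sigma|(1-s_a)+O(r)\}\ge Ms_a\{\min(1,2\sigma-1)-O(r)\}.
\]
Supply contributes at least $(\underline\kappa-O(r))E_a$. Both sums are therefore at least $\{\underline\kappa+\min(1,2\underline\sigma-1)-O(r)\}E_a$, which gives part (ii) for small $r$.\qed

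\subsection{Proof of Example \ref{ex2}}

Let $u=\sum_gW_g/G$. The equilibrium log price is $x(u)=\omega\log(1+\beta u)\in[0,t]$, and $F=\sum_ih_i(tW_i-x(u))$. Use this formula to extend $F$ to $[0,1]^G$. For $k\ne g$,
\[
\frac{\partial^2F}{\partial W_k\partial W_g}=-\frac{tx'}G(h_k''+h_g'')+\frac1{G^2}\sum_i\{(x')^2h_i''-x''h_i'\}.
\]
Since $0\le x'\le\omega\beta$ and $|x''|\le\omega\beta^2$, we may take $J_{kg}=\omega\beta\{\beta+\chi(2t+\omega\beta)\}/G$.

For the last claim, let $h_1(y)=h_2(y)=(1-\tau)e^y$ and $h_i(y)=y$ for $i>2$. These functions satisfy the bounds with $\chi=1$. Integrating the derivative above over $(W_1,W_2)\in[0,1]^2$ shows that $G\,\Delta_1\Delta_2F(0)\to\omega\beta(\beta-2\tau)$ as $G\to\infty$. The limit is negative when $\tau<1/2$.\qed

\end{document}
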